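# The Last-Iterate Error Floor of Strongly Convex FedAvg with Bad Clients, With and Without a Loss Checkpoint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Biased client selection leaves federated averaging (FedAvg) with an error that decreasing step sizes do not remove. The convergence theorem of FedSRC bounds this error floor by a term linear in the condition number $\kappa$ and in the fraction $\alpha$ of bad participants. For smooth, strongly convex clients with bounded gradient variance, we prove a smaller floor for the last iterate, without assuming bounded gradients. We match it by a lower bound up to an absolute constant whenever the lower selection skew is at least one, and under two explicit conditions when it is below one.

In particular, suppose good clients are sampled without bias, and the bad clients' average excess loss is at least that of the good clients and within a constant factor of it at the optimum. The worst-case floor is then $\Theta(\kappa\alpha^2\Gamma)$, where $\Gamma$ is the local-global objective gap. If bad participants must also pass a constant-factor loss checkpoint at the current model, it becomes $\Theta(\Gamma\min\{\kappa\alpha^2,\sqrt{\kappa\alpha^3}+\kappa\alpha^3\})$.

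## 1 INTRODUCTION

**Motivation.** In FedSRC (Talukder et al., 2025), each client tests the global model on its own data before deciding whether to participate. The accompanying Theorem 1 treats FedAvg with $p$ good and $q$ bad clients among the $m$ participants of a round. It bounds the error of the last iterate by an $O(1/T)$ term plus the floor

$$Q_{\rm SRC}=\frac{8\kappa\Gamma}{3}\left(\frac{p\tilde\rho_g+q\tilde\rho_b}{m\bar\rho_g}-1\right).\tag{1}$$

Here $\bar\rho_g\le\bar\rho_b$ are the lower selection skews of the good and bad clients, and $\tilde\rho_g,\tilde\rho_b$ are their upper skews at the optimum.

Two questions remain. The first is whether (1) has the right order. The second is what a checkpoint contributes: it limits losses at the *current* model, and no such limit appears in (1).

**Earlier work.** The selection skew and the form of (1) are due to Cho et al. (2022), who extend the analysis of unbiased sampling by Li et al. (2020).

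Floors that are quadratic in a participation error are known in other models.

- Rodio et al. (2023) obtain one for availability governed by a fixed Markov chain, with a higher power of $\kappa$.
- Peng et al. (2024) obtain one for the average squared gradient norm, assuming that poisoned gradients stay uniformly close to the true gradient.
- Morishita (2026) proves an order-sharp last-iterate floor when every aggregation weight has a sufficiently small relative error. This excludes bad clients, whose target weight is zero.

Our setting allows selection to react to the model, and it constrains bad clients through their losses, with no uniform bound on their gradients.

**Contributions.** All results concern smooth, strongly convex clients, good and bad.

Theorem 1 gives a floor that is at most $3/8$ of (1) and can be smaller by an unbounded factor. It allows history-dependent selection and drops the bounded-gradient assumption. Theorem 2 shows that this floor is tight up to an absolute constant, over the range of parameters stated there.

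Table 1 shows the consequence in the setting of Corollary 1, where good clients are sampled without bias and the bad clients' skews lie between one and a constant.

*Table 1: Last-iterate floor, with $\alpha=q/m$.*

| | Floor divided by $\Gamma$ | Range in which this is $O(1)$ |
|---|---|---|
| Bound (1) | $O(\kappa\alpha)$ | $\alpha=O(\kappa^{-1})$ |
| Worst case, no checkpoint | $\Theta(\kappa\alpha^2)$ | $\alpha=O(\kappa^{-1/2})$ |
| Worst case, with checkpoint | $\Theta(\min\{\kappa\alpha^2,\sqrt{\kappa\alpha^3}+\kappa\alpha^3\})$ | $\alpha=O(\kappa^{-1/3})$ |

## 2 PROBLEM FORMULATION AND MAIN RESULTS

There are finitely many clients, with objectives $F_k:\mathbb R^d\to\mathbb R$ and minimum values $F_k^*$. The target weights $p_k\ge0$ sum to one and vanish on bad clients. The target objective is $F=\sum_kp_kF_k$, with minimizer $w^*$ and minimum $F^*$. The excess losses and the local-global gap are

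$$f_k=F_k-F_k^*,\qquad f=\sum_kp_kf_k,\qquad \Gamma=f(w^*).$$

Round $r$ consists of the iterations $r\tau\le t<(r+1)\tau$. It starts from the server model $x_r$, where $x_0$ is deterministic. A strategy uses the past and fresh randomness to choose $m$ participants, with repetition allowed. Each participant starts at $x_r$ and takes $\tau$ steps

$$w_k^{(t+1)}=w_k^{(t)}-\eta_tg_k^{(t)}.$$

The average of the results is $x_{r+1}$. The step sizes are deterministic and positive.

**Assumption 1.** Every $F_k$ is $L$-smooth.

**Assumption 2.** Every $F_k$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 3.** Given the past and the participants, the $m$ stochastic gradients of an iteration are independent and unbiased, with variance at most $\sigma^2$.

Let $\pi_{r,k}$ be the expected fraction of the $m$ places taken by client $k$, given the history before round $r$. Put $h_r=\sum_k\pi_{r,k}f_k$.

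**Definition 1.** Let $0<\bar\rho\le\tilde\rho<\infty$, $\tilde\rho\le\hat\rho\le\infty$ and $0\le\theta\le1$. A strategy has *skew* $(\bar\rho,\tilde\rho,\hat\rho,\theta)$ if, almost surely in every round,

- (S1) $h_r(w)\ge\bar\rho f(w)$ for all $w$;
- (S2) $h_r(w^*)\le\tilde\rho\,\Gamma$;
- (S3) $h_r(x_r)\le\hat\rho f(x_r)$, a condition that is void if $\hat\rho=\infty$;
- (S4) $\sum_k(\pi_{r,k}-\bar\rho p_k)_+\le\theta$.

Conditions (S1) and (S2) are those of Cho et al. (2022). In the setting of (1), they hold with $\bar\rho=\bar\rho_g$ and $\tilde\rho=(p\tilde\rho_g+q\tilde\rho_b)/m$.

The other two conditions cost no generality, since $\hat\rho=\infty$ and $\theta=1$ are always valid. A loss checkpoint makes $\hat\rho$ finite. The sum in (S4) is a hockey-stick divergence. It equals $q/m$ when $\bar\rho=1$ and good clients are sampled without bias.

Set

$$K=\theta(\kappa-1)+1-\bar\rho,\qquad \delta=(\tilde\rho-\bar\rho)\Gamma,\qquad D=\frac{\delta}{1+\bar\rho},\qquad\lambda=\hat\rho-\bar\rho .$$

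Lemma 2 shows that $0\le K<\kappa$. Our floor is

$$Q=\min\{Q_1,Q_2\},\qquad Q_1=\frac{2KD}{\max\{1,\bar\rho\}},\qquad Q_2=\frac{2\sqrt{K\lambda D\Gamma}}{\bar\rho}+\frac{4K\lambda D}{\bar\rho^2},\tag{2}$$

with $Q_2=\infty$ if $\hat\rho=\infty$. Finally, let $\zeta^2$ be an almost sure bound on $\sum_k\pi_{r,k}\|\nabla F_k(w^*)\|^2$ for all $r$. By smoothness and (S2), one can always take $\zeta^2=2L\tilde\rho\Gamma$.

**Theorem 1.** Let Assumptions 1–3 hold, and let the strategy have skew $(\bar\rho,\tilde\rho,\hat\rho,\theta)$.

(a) If $\eta_t$ is nonincreasing, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then

$$\limsup_{r\to\infty}\ \mathbb E[F(x_r)]-F^*\le Q .$$

(b) Let $\gamma=176\kappa\tau$, and use the step size $8/(\mu(r\tau+\gamma))$ throughout round $r$. For every $\omega\in(0,1]$ and $T=r\tau$,

$$
\begin{aligned}
\mathbb E[F(x_r)]-F^*\le(1+\omega)Q+\frac{688\kappa}{\omega\bar\rho}\Bigg[&\frac{8(\sigma^2/m+\tau\zeta^2+\tau L\delta)}{\mu(T+\gamma)}\\
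&+\frac{64\kappa\tau\sigma^2/\mu+(1+\bar\rho)\mu\gamma^2\|x_0-w^*\|^2}{(T+\gamma)^2}\Bigg].
\end{aligned}
$$

**Theorem 2.** Fix $L\ge\mu>0$, $\Gamma>0$, and integers $\tau\ge1$ and $1\le q\le m$. Let $\theta=q/m$, and fix $\bar\rho<\tilde\rho\le\hat\rho$ as in Definition 1, with $K>0$. If $\bar\rho<1$, assume also that

$$\kappa\ge2/\bar\rho\qquad\text{and}\qquad\theta\ge2(1-\bar\rho)/(2-\bar\rho).\tag{3}$$

Fix any step sizes as in Theorem 1(a) with $\eta_0<1/L$.

Then there are quadratic clients on $\mathbb R^4$ satisfying Assumptions 1–3 with $\sigma=0$ and gap $\Gamma$, an initial model, and a strategy of skew $(\bar\rho,\tilde\rho,\hat\rho,\theta)$, such that

$$\limsup_{r\to\infty}\ \mathbb E[F(x_r)]-F^*\ge10^{-6}\,Q .$$

The strategy selects exactly $q$ bad clients in each round, and its law depends only on the current model. If $\bar\rho=1$, there is also such an instance with limit superior at least $Q_1/(1+K)^2$.

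Every strategy has $\theta\ge1-\bar\rho$. The second condition in (3) is therefore within a factor of two of a necessary one.

## 3 THEORETICAL ANALYSIS

Cho et al. (2022) and Talukder et al. (2025) bound the distance to $w^*$ and convert it to a function value at the end. We track the function value as well, and control it through the residual $h_r-\bar\rho f$.

Local steps are handled with familiar tools: gradient bounds at the optimum (Khaled et al., 2020) and a three-point inequality (Karimireddy et al., 2020). The final induction is of the type used by Li et al. (2020).

Throughout, we translate so that $w^*=0$ and write

$$a=\bar\rho,\qquad\phi=a(F-F^*),\qquad e_r=h_r-af .$$

Thus $h_r=a\Gamma+\phi+e_r$, with $e_r\ge0$ and $e_r(0)\le\delta$.

### 3.1 PRELIMINARY LEMMAS

**Lemma 1.** Let $B_k(w)=F_k(0)-F_k(w)+\langle\nabla F_k(w),w\rangle$. For all $w$ and $x$,

$$B_k(w)\ge\tfrac\mu2\|w\|^2,\qquad\|\nabla F_k(w)\|^2\le2\|\nabla F_k(0)\|^2+4LB_k(w),$$

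$$\langle\nabla F_k(w),x\rangle\ge F_k(x)-F_k(0)+B_k(w)-\tfrac L2\|x-w\|^2 .$$

*Proof.* The first claim is strong convexity. The second follows from the inequality $B_k(w)\ge\|\nabla F_k(w)-\nabla F_k(0)\|^2/(2L)$ for smooth convex functions (Nesterov, 2018, Theorem 2.1.5). The third is a rearrangement of $F_k(x)\le F_k(w)+\langle\nabla F_k(w),x-w\rangle+\frac L2\|x-w\|^2$. $\square$

**Lemma 2.** We have $K\ge0$, $1\le a+K\le\kappa$ and $a+K/\kappa\ge\max\{1,a\}$. Moreover, for all $w$,

$$\|\nabla e_r(w)\|^2\le2\mu K\,e_r(w).$$

*Proof.* Write $e_r=\sum_kc_kf_k$ with $c_k=\pi_{r,k}-ap_k$. The positive coefficients sum to some $\theta'\le\theta$. Since $\sum_kc_k=1-a$, the negative ones sum to $-(\theta'-1+a)$.

Apply smoothness to the positive terms and strong convexity to the negative terms. Since $\theta'L-(\theta'-1+a)\mu\le\mu K$, we get, for all $y$,

$$0\le e_r(w+y)\le e_r(w)+\langle\nabla e_r(w),y\rangle+\tfrac{\mu K}2\|y\|^2 .$$

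This forces $K\ge0$, and minimizing over $y$ gives the gradient bound. For $K=0$ it forces $\nabla e_r=0$.

Next, $a+K=1+\theta(\kappa-1)\in[1,\kappa]$. If $a<1$, then $\theta\ge1-a$ gives $K\ge(1-a)\kappa$, which proves the remaining claim. $\square$

Fix $\omega\in(0,1]$ and set

$$K'=(1+\omega)K,\qquad J=\kappa(a+2/\omega).$$

Then $J\ge\max\{2,K',a\kappa\}$. Let $u_r$ and $v_r$ be the sums of $\eta_t$ and of $\eta_t^2$ over round $r$. We drop the index $r$ and mark round $r+1$ by a superscript $+$. Define

$$Y=\tfrac\mu2\mathbb E\|x\|^2,\qquad\Phi=\mathbb E\phi(x),\qquad\Psi=\mathbb E\,e(x),\qquad P=\mathbb E\|\nabla\phi(x)\|^2,$$

$$n=u^2\zeta^2+v\sigma^2\left(\tfrac1m+uL\right),\qquad N=\frac nu+uL\delta,\qquad b=8JLu,\qquad U=\Phi+bY .$$

These quantities are finite because the gradients grow at most linearly.

**Lemma 3.** If $uL\le1/22$ and $u^+\le u$, then

$$Y^+\le Y-\mu u\big[\Phi+\Psi+(1-11uL)Y-\delta\big]+5\mu n,\tag{4}$$

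$$U^+\le U-\tfrac u2P+\mu uK'\Psi+8\mu uJN .\tag{5}$$

*Proof.* Let $\bar{\mathbb E}$ denote expectation combined with two averages: a uniform one over the participants $k$, and one with weights $\eta_t/u$ over their iterates $w=w_k^{(t)}$ in this round. Put

$$B=\bar{\mathbb E}B_k(w),\qquad M=\bar{\mathbb E}\|\nabla F_k(w)\|^2.$$

Lemma 1 gives $M\le2\zeta^2+4LB$. Split each update into its gradient part and its noise part. Jensen's inequality and Assumption 3 give

$$\bar{\mathbb E}\|w-x\|^2\le\Delta:=2u^2M+2v\sigma^2,\qquad\mathbb E\|x^+-x\|^2\le2u^2M+\frac{2v\sigma^2}m .\tag{6}$$

We first bound the distance. The model $x$ is fixed before the participants are drawn, so

$$\bar{\mathbb E}[F_k(x)-F_k(0)]=\mathbb E[h(x)-h(0)]\ge\Phi+\Psi-\delta.$$

Expanding the square and using Lemma 1 and (6), we obtain

$$
\begin{aligned}
\frac{Y^+-Y}\mu&=-u\,\bar{\mathbb E}\langle\nabla F_k(w),x\rangle+\tfrac12\mathbb E\|x^+-x\|^2\\
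&\le-u(\Phi+\Psi+B-\delta)+2u^2M+v\sigma^2\left(\tfrac1m+uL\right)\\
&\le-u\big[\Phi+\Psi+(1-8uL)B-\delta\big]+4n .
\end{aligned}\tag{7}
$$

The noise does not contribute to $\bar{\mathbb E}\langle x,w-x\rangle$. Hence

$$B\ge Y+\mu\bar{\mathbb E}\langle x,w-x\rangle\ge Y-u\sqrt{2\mu YM}\ge(1-uL)Y-u\zeta^2-2uLB .$$

Since $(1-8uL)(1-uL)/(1+2uL)\ge1-11uL$, it follows that

$$(1-8uL)B\ge(1-11uL)Y-u\zeta^2.$$

Substituting this in (7) proves (4).

Next we bound the function value. Use $\nabla h=\nabla\phi+\nabla e$, Lemma 2, (6) and the Cauchy–Schwarz inequality:

$$
\begin{aligned}
\bar{\mathbb E}\langle\nabla\phi(x),\nabla F_k(w)\rangle&\ge P-\sqrt P\big(\sqrt{2\mu K\Psi}+L\sqrt\Delta\big)\\
&\ge\tfrac12P-\tfrac12\big(\sqrt{2\mu K\Psi}+L\sqrt\Delta\big)^2\\
&\ge\tfrac12P-\mu K'\Psi-L^2\Delta/\omega .
\end{aligned}
$$

The function $\phi$ is $aL$-smooth, so

$$
\begin{aligned}
\Phi^+&\le\Phi-\tfrac u2P+\mu uK'\Psi+\frac{uL^2\Delta}\omega+aL\left(u^2M+\frac{v\sigma^2}m\right)\\
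&\le\Phi-\tfrac u2P+\mu uK'\Psi+\mu J(4u^2LB+2n).
\end{aligned}
$$

Add $\mu b$ times (7). The total coefficient of $B$ is nonpositive because $1-8uL\ge1/2$. After discarding the nonpositive term $-\mu bu(\Phi+\Psi)$, the remaining error is

$$\mu bu\delta+\mu(4b+2J)n\le8\mu uJN.$$

Since $b^+\le b$, this proves (5). $\square$

### 3.2 PROOF OF THEOREM 1

We consider rounds with $uL\le1/22$. In part (a) these include all sufficiently late rounds, and in part (b) all rounds. Put $\nu_0=(1+a)/2$ and $Z=(Y-D)_+$.

**The distance.** We have $\Phi\ge aY$, $\Psi\ge0$ and $\delta=(1+a)D$. Thus (4) gives

$$Y^+-D\le\big[1-\mu u(1+a-11uL)\big](Y-D)+11\mu u^2LD+5\mu n .$$

The bracket lies in $[0,1-\mu u\nu_0]$, so

$$Z^+\le(1-\mu u\nu_0)Z+11\mu uN .\tag{8}$$

**The function value.** Let $Q_1',Q_2'$ be given by (2) with $K'$ in place of $K$. Then $\min\{Q_1',Q_2'\}\le(1+\omega)Q$.

We construct a sequence $V$ and constants $V^*$ and $\nu\in[\nu_0,2\kappa]$ such that

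$$V^+-V^*\le(1-\mu u\nu)(V-V^*)+\mu u\nu\,J\left(3Z+\frac{40N}{1+a}\right),\tag{9}$$

$$\mathbb E[F(x)]-F^*\le(1+\omega)Q+(V-V^*)_+/a .\tag{10}$$

In both cases below we use $Y\le D+Z$ and $uLD\le N/(1+a)$.

*Case 1: $Q_1'\le Q_2'$.* Take

$$V=U+K'Y,\qquad V^*=2K'D,\qquad\nu=a+K'.$$

Lemma 2 gives $\max\{1,a\}\le\nu\le2\kappa$, and strong convexity gives $P\ge2a\mu\Phi$.

Add $K'$ times (4) to (5), so that the terms in $\Psi$ cancel. Substituting $\Phi=V-(K'+b)Y$ yields

$$V^+\le(1-\mu u\nu)V+\mu u\Big[\underbrace{(\nu-1)K'Y+K'\delta}_{A_1}+\underbrace{(\nu b+11uLK')Y+13JN}_{A_2}\Big].$$

For the first term,

$$A_1\le K'D(\nu+a)+\nu K'Z\le\nu(V^*+JZ).$$

For the second, use $K'\le\nu$, $\nu\ge\nu_0$ and $b+11uL\le14JuL\le J$. These give

$$A_2\le\nu J\left(Z+\frac{14N}{1+a}+\frac{26N}{1+a}\right).$$

This proves (9).

By smoothness, $\kappa Y\ge\mathbb E[F(x)]-F^*$. Hence $V\ge(a+K/\kappa)(\mathbb E[F(x)]-F^*)$, and Lemma 2 gives (10).

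*Case 2: $Q_2'<Q_1'$.* Here $K',D>0$ and $\lambda<\infty$. Take

$$V=U,\qquad V^*=aQ_2',\qquad\xi=\frac{V^*}{2D}=\sqrt{\frac{K'\lambda\Gamma}D}+\frac{2K'\lambda}a,\qquad\nu=\xi-\frac{K'\lambda}a\in[\xi/2,\xi].$$

Since $V^*<aQ_1'\le2K'D$, we have $\xi<K'$. Since $\lambda\Gamma\ge\delta$, we also have $\xi^2\ge K'(1+a)>\xi(1+a)$. Therefore $\nu_0\le\nu\le2\kappa$.

Convexity gives $\langle\nabla\phi(x),x\rangle\ge\phi(x)$. Expanding $\|\nabla\phi(x)-\mu\xi x\|^2\ge0$ then shows that

$$P/2\ge\mu(\xi\Phi-\xi^2Y).$$

Condition (S3) gives $\Psi\le\lambda(\Gamma+\Phi/a)$. Insert both bounds in (5) and substitute $\Phi=V-bY$:

$$V^+\le(1-\mu u\nu)V+\mu u\Big[\underbrace{\xi^2D+K'\lambda\Gamma}_{A_3}+\underbrace{\xi^2Z+\nu bY+8JN}_{A_4}\Big].$$

We have $\xi^2D=\xi V^*/2$ and

$$(\nu-\xi/2)V^*=\tfrac12\sqrt{K'\lambda\Gamma/D}\;V^*\ge K'\lambda\Gamma.$$

Thus $A_3\le\nu V^*$. Also $\xi^2/\nu\le2K'\le2J$ and $b\le J$, so

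$$A_4\le\nu J\left(3Z+\frac{24N}{1+a}\right).$$

This proves (9), and (10) follows from $V\ge\Phi$.

**Part (a).** Since $v_r\le u_r^2$ and $u_r\to0$, we have $N_r\to0$. Lemma 4(i) below, applied to (8), gives $Z_r\to0$. Applied to (9), it gives $\limsup_rV_r\le V^*$. Now use (10) and let $\omega\to0$.

**Part (b).** Here $u_r=8\tau/(\mu(r\tau+\gamma))$, $u_0L=1/22$ and $v_r=u_r^2/\tau$. Consequently

$$N_r=u_r\left(\zeta^2+L\delta+\frac{\sigma^2}{m\tau}\right)+\frac{u_r^2L\sigma^2}\tau .$$

Let

$$W_r=\frac{N_r}{1+a}+\mu\|x_0\|^2\frac{u_r^2}{u_0^2}.$$

From $u_{r+1}/u_r\ge1-\mu u_r/8$ we get $W_{r+1}\ge(1-\mu u_r/4)W_r$.

Since $\nu_0\ge1/2$, Lemma 4(ii) applies to (8) with $c_r=22W_r$. It gives $Z_r\le44W_r$.

The same lemma then applies to (9) with $c_r=172JW_r$, because $V_0\le(a\kappa+b_0+K')Y_0\le3JY_0$. Hence

$$V_r-V^*\le344JW_r\le\frac{688\kappa}\omega(1+a)W_r .$$

The quantity $(1+a)W_r$ is the bracket in the statement, so (10) finishes the proof. $\square$

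**Lemma 4.** Suppose $y_{r+1}\le(1-\epsilon_r)y_r+\epsilon_rc_r$, where $0<\epsilon_r\le1$ and $c_r\ge0$.

(i) If $\sum_r\epsilon_r=\infty$ and $c_r\to0$, then $\limsup_ry_r\le0$.

(ii) If $y_0\le2c_0$ and $c_{r+1}\ge(1-\epsilon_r/2)c_r$ for all $r$, then $y_r\le2c_r$ for all $r$.

*Proof.* For (i), fix $c>0$. For all large $r$ we have $(y_{r+1}-c)_+\le(1-\epsilon_r)(y_r-c)_+$, so $(y_r-c)_+\to0$. For (ii), the bound $y_r\le2c_r$ implies $y_{r+1}\le2(1-\epsilon_r/2)c_r\le2c_{r+1}$. $\square$

### 3.3 PROOF OF THEOREM 2

In the main construction, bad clients first move the model along a flat direction of $F$. They then rotate it into a steeper direction while keeping their own losses small. Turning a vector by a sequence of nearby projections is a classical device, which Evron et al. (2022) use to study forgetting. Here the rotation must also overcome the pull of the good clients and respect (S3).

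**The clients.** Put

$$\mu_0=\max\{1,a\}\,\mu,\qquad\ell=\begin{cases}\mu K,&a\ge1,\\ \theta(L-\mu),&a<1,\end{cases}\qquad K_0=\frac\ell{\mu_0}.$$

If $a<1$, then $1-a\le\theta\le\theta(\kappa-1)$ by (3). So $\mu K/2\le\ell\le\mu K$ in both cases, and

$$aQ_1\le2K_0\delta,\qquad KD\le2K_0\delta.\tag{11}$$

Use coordinates $(z_1,z_2,z_3,z_4)$ and write $z=(z_1,z_2)$. We will choose $\beta\in[\mu_0,\mu_0+\ell]$, with $\beta\le aL/2$ if $a<1$. Let

$$\phi=\tfrac12\big(\mu_0z_1^2+\beta z_2^2+\mu_0z_3^2+\mu_0z_4^2\big),\qquad f=\Gamma+\phi/a .$$

Consider a nonnegative, strongly convex quadratic $g=g_0(z)+\frac c2(z_3^2+z_4^2)$. A *pair with profile $g$* consists of the two clients

$$g\pm\sqrt{2c\min g}\;z_3 .$$

Both have minimum value zero, so their average excess loss is $g$.

The good clients are as follows, with weights split equally inside each pair.

- If $a\ge1$, there is one pair, with profile $f$.
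- If $a<1$, the first pair has profile $af$ and total weight $1/(2-a)$. A second pair has profile $2f$ and the remaining weight.

In both cases $F=f$, the gap is $\Gamma$, and $F-F^*=\phi/a$.

Call a convex quadratic $e(z)\ge0$ *admissible* if

$$e(0)\le\delta\qquad\text{and}\qquad\beta-\mu_0+\|\nabla^2e\|\le\ell.$$

We will use finitely many admissible functions, including $e=0$. For each of them, include a bad pair with profile $c_0f+e/\theta$. Here $c_0=(a-1+\theta)/\theta$ if $a\ge1$, and $c_0=a$ otherwise.

All Hessians are at least $\mu I$. If $a\ge1$, then $\theta$ times the largest eigenvalue of a bad client is at most

$$(a-1+\theta)\beta/a+\|\nabla^2e\|\le(a-1+\theta)\mu+\ell=\theta L.$$

Since $c_0\ge1$, this also covers the good pair. If $a<1$, the bad clients have eigenvalues at most $\mu+\ell/\theta=L$, and the good clients at most $2\beta/a\le L$. Thus Assumptions 1 and 2 hold.

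To *play $e$* in a round, draw $m-q$ clients uniformly from the first good pair and $q$ uniformly from the bad pair of $e$. Then $h_r=af+e$, so (S1) and (S2) hold.

The bad clients contribute $\theta$ to (S4). The good clients contribute zero, by (3) when $a<1$. Condition (S3) holds whenever

$$e(z)\le\lambda\left(\Gamma+\frac{\beta z_2^2}{2a}\right).\tag{12}$$

The random draws affect only $z_3$. On bounded sets, one round acts on $z$ by

$$z^+=z-u\big(Az+\nabla e(z)\big)+O(u^2),\qquad A=\operatorname{diag}(\mu_0,\beta).\tag{13}$$

We start from $x_0=(0,0,0,1)$.

**A fixed bad pair.** Take $\beta=\mu_0$ and always play $e=\frac\ell2(z_1-z^\circ)^2$, where $z^\circ=\sqrt{2\delta/\ell}$.

Since $\eta_t<1/L$, each local step replaces $z_1$ by a convex combination of $z_1$ and a point of $[0,z^\circ]$. Hence $z_1\in[0,z^\circ]$ throughout. It follows that $e\le\delta\le\lambda\Gamma$, which gives (12).

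By (13) and Lemma 4(i), $z_1\to z^\circ K_0/(1+K_0)$. Therefore

$$\liminf_r\mathbb E\phi(x_r)\ge\frac{K_0\delta}{(1+K_0)^2}.$$

For $a=1$ the right side is $Q_1/(1+K)^2$. For $K_0<12$ it is at least $aQ/338$, by (11). It remains to treat $K_0\ge12$.

**Choice of curvature.** Let $K_0\ge12$ and set

$$\beta=\min\left\{\frac\ell{12},\ \frac{aL}2,\ \max\left\{\mu_0\sqrt{\frac{K_0\lambda\Gamma}\delta},\ \frac{\lambda\ell}{36a}\right\}\right\}.$$

Each of the three entries is at least $\mu_0$. We claim that

$$aQ\le291\,\beta\delta/\mu_0.\tag{14}$$

If the first entry attains the minimum, this follows from (11).

The second entry can attain it only when $a<1$. In that case $aQ_1\le2a\kappa\delta=4\beta\delta/\mu_0$.

If the third entry attains it, (11) gives

$$aQ_2\le2\sqrt{2K_0\lambda\delta\Gamma}+8K_0\lambda\delta/a\le(2\sqrt2+288)\beta\delta/\mu_0 .$$

**A continuous path.** We steer the flow $\dot z=-Az-\nabla e(z)$ from $z=0$. Let $R_0^2=\delta/(9\mu_0)$.

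First use the admissible function $e=\frac{\mu_0}2(z_1-3R_0)^2$. The flow moves along the first axis toward $3R_0/2$, so it reaches $(R_0,0)$ in finite time. Along the way $e\le\delta/2\le\lambda\Gamma/2$.

Next write $z=R(\cos\psi,\sin\psi)$. For $0\le\psi\le1/3$, define $\chi\in[0,\pi/4]$ by

$$\tfrac\ell2\sin\chi\cos\chi=2\beta\psi+\mu_0 .$$

A solution exists because the right side is at most $5\ell/36<\ell/4$. Use the admissible function $e(y)=\frac\ell4\langle\mathbf n,y\rangle^2$, with the unit vector

$$\mathbf n=\sin\chi\,(\cos\psi,\sin\psi)-\cos\chi\,(-\sin\psi,\cos\psi).$$

In polar coordinates the flow satisfies

$$\dot\psi=2\beta\psi+\mu_0-(\beta-\mu_0)\sin\psi\cos\psi\ge\beta\psi+\mu_0,$$

$$0\le-\dot R/R=\mu_0\cos^2\psi+\beta\sin^2\psi+\tfrac\ell2\sin^2\chi\le3(\beta\psi+\mu_0)\le3\dot\psi .$$

Thus $\psi$ reaches $1/3$ in finite time, and at that time $R\ge R_0\exp(-1)$. At the endpoint,

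$$\phi\ge\tfrac\beta2R_0^2\exp(-2)\sin^2(1/3)>8\cdot10^{-4}\,\beta\delta/\mu_0.\tag{15}$$

We now check (12) during the rotation. Use $\cos^2\chi\ge1/2$, $\psi^2\le\frac98\sin^2\psi$ and $R\le R_0$:

$$e(z)=\tfrac\ell4R^2\sin^2\chi\le\frac{2R^2(2\beta\psi+\mu_0)^2}\ell\le\frac{18\beta^2z_2^2}\ell+\frac\delta{27}.$$

If $\beta\le\lambda\ell/(36a)$, the first term on the right is at most $\lambda\beta z_2^2/(2a)$.

Otherwise $\beta^2\le\mu_0\ell\lambda\Gamma/\delta$. Since $z_2^2\le R_0^2/9$, that term is then at most $2\lambda\Gamma/9$.

So for finite $\lambda$, inequality (12) holds along the entire path with slack at least $\lambda\Gamma/2$. For $\lambda=\infty$ there is nothing to check.

**From the path to FedAvg.** Along the rotation, $\mathbf n$ is a continuous function of time on a compact interval. Replace it by a sufficiently close step function with unit values. By Grönwall's inequality, (12) and (15) remain true with positive slack. We now have a timetable that uses finitely many admissible functions.

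To run the timetable from round $r_0$, play in round $r$ the function scheduled at time $\sum_{r_0\le j<r}u_j$, until the timetable ends. By (13), this is an Euler scheme with $O(u^2)$ perturbations for a flow that switches finitely often between affine vector fields. It converges uniformly to that flow as the initial $\|z\|$ and $u_{r_0}$ tend to zero.

Hence there is an $\epsilon>0$ with the following property. Every run started with $\|z\|\le\epsilon$ and $u_{r_0}\le\epsilon$ satisfies (12) in each round and ends with $\phi>8\cdot10^{-4}\beta\delta/\mu_0$.

Before the first run and between runs, play $e=0$. This satisfies (12) and multiplies $\|z\|$ by at most $\exp(-\mu u_r)$ in round $r$. Since $u_r\to0$ and $\sum_ru_r=\infty$, infinitely many runs can be completed. By (14),

$$\limsup_r\ \mathbb E[F(x_r)]-F^*\ge\frac{8\cdot10^{-4}}{291}\,Q\ge10^{-6}Q .$$

**Dependence on the current model only.** In both constructions, each round multiplies $z_4$ by a deterministic factor in $(0,1)$. The triples $(z_1,z_2,z_4)$ visited are therefore deterministic and distinct.

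At a model whose triple is that of round $r$, let the strategy play the function of round $r$. At every other model, let it play $e=0$. This rule produces the same process and satisfies (S1)–(S4) at every model. $\square$

## 4 EVALUATION OF THE BOUND

### 4.1 COMPARISON WITH EARLIER BOUNDS

Take $\bar\rho=\bar\rho_g$ and $\tilde\rho=(p\tilde\rho_g+q\tilde\rho_b)/m$. Then (1) equals $8\kappa\delta/(3\bar\rho)$, which is also the form of the floor in Cho et al. (2022). Since $Q_1\le K\delta/\bar\rho$,

$$Q\le\frac{3K}{8\kappa}\,Q_{\rm SRC}\le\frac38\,Q_{\rm SRC}.$$

Theorem 1(a) covers the step sizes $1/(\mu(t+\gamma))$ used in those papers, for any $\gamma>0$.

Both papers also assume a uniform bound $G^2$ on the second moment of the stochastic gradients. Such a bound cannot hold on all of $\mathbb R^d$ under strong convexity (Nguyen et al., 2018). In Theorem 1(b), their term $\tau^2G^2$ is replaced by $\tau(\zeta^2+L\delta)$.

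### 4.2 SENSITIVITY ANALYSIS

**Corollary 1.** Let Assumptions 1–3 hold with $\kappa\ge2$ and $\Gamma>0$. Fix $\Lambda\ge4$, $\alpha=q/m>0$ and step sizes as in Theorem 2. Suppose every round has $m-q$ good clients drawn with probabilities $p_k$, and $q$ bad clients. Suppose the conditionally expected average excess loss of the bad participants is at least $f$ everywhere and at most $\Lambda\Gamma$ at $w^*$.

Let $Q^\star$ be the supremum of $\limsup_r\mathbb E[F(x_r)]-F^*$ over all such instances and strategies.

(i) We have $Q^\star=\Theta(\kappa\alpha^2\Lambda\Gamma)$, and also

$$\frac1{(1+\alpha(\kappa-1))^2}\le\frac{Q^\star}{(\kappa-1)\alpha^2(\Lambda-1)\Gamma}\le1 .$$

(ii) If every bad participant must also pass the checkpoint $f_k(x_r)\le\Lambda f(x_r)$, then

$$Q^\star=\Theta\Big(\Gamma\min\big\{\kappa\alpha^2\Lambda,\ \sqrt\kappa\,\alpha^{3/2}\Lambda+\kappa\alpha^3\Lambda^2\big\}\Big).$$

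All implied constants are absolute.

*Proof.* These strategies have $\bar\rho=1$, $\theta=\alpha$ and $\tilde\rho=1+\alpha(\Lambda-1)$. Thus $K=\alpha(\kappa-1)$ and $Q_1=(\kappa-1)\alpha^2(\Lambda-1)\Gamma$.

In (i), take $\hat\rho=\infty$. In (ii), take $\hat\rho=\tilde\rho$, which gives $Q_2=(\sqrt{2K}\lambda+2K\lambda^2)\Gamma$ with $\lambda=\alpha(\Lambda-1)$. Theorem 1 yields the upper bounds.

For $\bar\rho=1$, the instances of Theorem 2 sample good clients with probabilities $p_k$, and their bad profiles are $f+e/\alpha\ge f$. This yields the lower bounds in (i).

For (ii), apply Theorem 2 with $\tilde\rho=\hat\rho=1+\alpha(\Lambda/2-1)$. The selected bad profile is then at most $\Lambda f/2$ at the current model. Both members of a pair are nonnegative, so each is at most twice the profile and passes the checkpoint. Finally, $\Lambda/2-1\ge\Lambda/4$. $\square$

**Effect of the fraction of bad clients.** In this setting the floor without a checkpoint is quadratic in $\alpha$, so (1) overestimates it by a factor of order $1/\alpha$. As $\kappa\alpha\to0$, part (i) identifies the exact leading constant.

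**Effect of the checkpoint.** The checkpoint helps even when the number of bad participants does not change. For fixed $\Lambda$ and $\alpha$ of order $\kappa^{-1/2}$, the bound (1) is of order $\kappa^{1/2}\Gamma$. The true worst case is of order $\Gamma$ without a checkpoint, and of order $\kappa^{-1/4}\Gamma$ with one.

**Scope.** The lower bounds concern the limit superior of the FedAvg iterates and say nothing about other algorithms. For $\bar\rho<1$, tightness is proved only under (3). We do not claim that the vanishing terms in Theorem 1(b) are optimal. The checkpoint in Corollary 1 uses exact excess losses, and so idealizes the test implemented in FedSRC.

## REFERENCES

Y. J. Cho, J. Wang, and G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022. Preprint version: arXiv:2010.01243.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

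S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

A. Khaled, K. Mishchenko, and P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. *AISTATS*, 2020.

X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020.

G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč. SGD and Hogwild! convergence without the bounded gradients assumption. *ICML*, 2018.

J. Peng, W. Li, S. Vlaski, and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647, 2024.

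A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, and E. Leonardi. Federated learning under heterogeneous and correlated client availability. *IEEE INFOCOM*, 2023. arXiv:2301.04632.

Z. Talukder, M. Rana, K. Hamm, and M. A. Islam. Empowering clients: Self-adaptive federated learning for data quality challenges. *IEEE EDGE*, 2025. Bound (1) is taken from the FedSRC manuscript whose Appendix A proves Theorem 1.
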